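\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lie}{\mathrm{Lie}\{f\}}
\newcommand{\ad}{\mathrm{ad}}

\begin{document}

\begin{frontmatter}

\title{Approximate steering of ensembles of points without Lie extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agrachev and Sarychev proved that a smooth control-linear system can approximately steer a compact ensemble of points to the end of a diffeotopy, provided that the velocity of the diffeotopy is uniformly approximable by elements of the Lie algebra of the system with a common $C^1$-bound. We give a short proof of this criterion. It consists of a linear lemma on push-forwards of the controlled vector fields and an estimate for one Euler step. It uses no fast-oscillating controls, commutator formulae or flows of Lie brackets. The control obtained is piecewise constant and keeps the ensemble close to the diffeotopy at all times.

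Applied to jets, the criterion yields their theorem on the approximation of the flows of Lie extensions. We also give a short proof of their theorem on the genericity of the bracket generating property for finite ensembles, for systems with at least two controls.
\end{abstract}

\end{frontmatter}

\section{Introduction and problem setting}

Let $M$ be a smooth connected $n$-dimensional Riemannian manifold with distance $d$, and let $f_1,\ldots,f_s$ be $C^\infty$-smooth vector fields on $M$. We denote by $\Lie$ the Lie algebra which they generate. Consider the control-linear system
\begin{equation}\label{cls}
\dot x=\sum_{j=1}^s u_j(t)f_j(x),\qquad u(t)\in\mathbb{R}^s,\quad t\in[0,T],
\end{equation}
and write $P^u_t(x)$ for its trajectory starting at $x$.

An {\it ensemble of points} is a continuous map $\alpha:\Theta\to M$, where $\Theta$ is a compact space. One control moves all the points $\alpha(\theta)$ at once.

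\begin{defn}
System \eqref{cls} steers an ensemble $\alpha$ to an ensemble $\omega$ $C^0$-approximately in time $T$ if for every $\eps>0$ some bounded measurable control $u$ satisfies $\sup_{\theta}d\bigl(P^u_T(\alpha(\theta)),\omega(\theta)\bigr)\le\eps$.
\end{defn}

The main result of A.~Agrachev and A.~Sarychev \cite[Theorem 2]{AS} is a Lie algebraic sufficient condition for such steering. It continues their work with Yu.~Baryshnikov \cite{ABS} on ensembles of systems, and it was applied in \cite{AS2} to models of deep learning. Its proof goes through an extended system, in which Lie brackets carry their own controls. One steers the extended system first and then approximates its flow by flows of \eqref{cls}.

Our goal is to prove the criterion without this intermediate system. We work with the push-forwards of the $f_j$ by compositions of their own flows. The flows of these push-forwards are realized by \eqref{cls} {\it exactly}, and their linear span approximates every Lie bracket. So at each moment a control is available which moves the ensemble in nearly the required direction, and it remains to follow the Euler polygon.

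The criterion is formulated in Section \ref{crit}, and the two other theorems of \cite{AS} in Section \ref{further}. In Section \ref{disc} we compare the argument with earlier ones. The proofs occupy Sections \ref{proofA}--\ref{proofC}. The proof of the criterion, in Section \ref{proofA}, is independent of the other two.

\section{Criterion of approximate steering}\label{crit}

For a compact $K\subset M$ let $\|\cdot\|_{r,K}$ be the usual $C^r$-seminorm on $K$. To apply it to maps with values in $M$, we embed $M$ in a Euclidean space.

By a {\it path of ensembles} we mean a map $(t,\theta)\mapsto\gamma_t(\theta)\in M$ which is continuous on $[0,T]\times\Theta$ together with its time derivative $\dot\gamma_t(\theta)$. Its image is a compact set $\Gamma\subset M$.

\begin{defn}[Lie bracket approximating condition, \cite{AS}]\label{cond}
System \eqref{cls} satisfies this condition along $\gamma_t$ if there are $\lambda>0$ and a compact neighborhood $\mathcal O$ of $\Gamma$ such that for every $t\in[0,T]$
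\begin{equation}\label{appr}
\inf\Bigl\{\sup_{\theta\in\Theta}\bigl|X(\gamma_t(\theta))-\dot\gamma_t(\theta)\bigr|\ :\ X\in\Lie,\ \|X\|_{1,\mathcal O}<\lambda\Bigr\}=0 .
\end{equation}
\end{defn}

\begin{main}[approximate steering criterion]\label{steer}
Let system \eqref{cls} satisfy the Lie bracket approximating condition along a path of ensembles $\gamma_t$. Then for every $\eps>0$ there is a piecewise constant control $u$ such that the trajectories starting at the points $\gamma_0(\theta)$ exist on $[0,T]$ and
\[
d\bigl(P^u_t(\gamma_0(\theta)),\gamma_t(\theta)\bigr)<\eps\qquad\forall t\in[0,T],\ \forall\theta\in\Theta .
\]
In particular, \eqref{cls} steers $\gamma_0$ to $\gamma_T$ $C^0$-approximately in time $T$.
\end{main}

In \cite[Theorem 2]{AS} the path is a diffeotopy $\gamma_t=R_t\circ\alpha$, where $R_t$ is the flow of a vector field $Y_t(x)$, continuous together with $D_xY_t(x)$. Then $\dot\gamma_t=Y_t\circ\gamma_t$, and \eqref{appr} is exactly the hypothesis of that theorem. Thus Theorem \ref{steer} contains it. The global bounds on the $f_j$ and their derivatives, assumed in \cite{AS}, are not needed.

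\section{Flows and finite ensembles}\label{further}

The result on flows \cite[Theorem 3]{AS}, from which the criterion was originally derived, now becomes its corollary.

\begin{main}[approximation of flows]\label{flows}
Let $X^1,\ldots,X^b\in\Lie$ and $v\in L_1([0,T],\mathbb{R}^b)$. Assume that the flow $R_t$ of the equation $\dot x=\sum_\beta v_\beta(t)X^\beta(x)$ is defined on a compact set $K$ for $t\in[0,T]$. Then for every integer $r\ge0$ and every $\eps>0$ there is a piecewise constant control $u$ such that $P^u_t$ is defined on $K$ and
\[
\|P^u_t-R_t\|_{r,K}<\eps\qquad\forall t\in[0,T].
\]
\end{main}

The remaining result \cite[Theorem 1]{AS} concerns the manifold $M^{(N)}$ of ordered $N$-tuples of distinct points of $M$. The {\it $N$-fold} of a vector field $X$ is the field $X^N(\bar x)=(X(x_1),\ldots,X(x_N))$ on $M^{(N)}$. One has $[X^N,Y^N]=[X,Y]^N$.

\begin{main}[genericity for finite ensembles]\label{generic}
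Let $s\ge2$, $N\ge1$ and $2nN-1\le\ell\le\infty$. There is a set of $s$-tuples $(f_1,\ldots,f_s)$ of smooth vector fields, residual in the Whitney $C^\ell$-topology, for which the brackets of $f_1^N,\ldots,f_s^N$ of length at most $2nN$ span the tangent space at every point of $M^{(N)}$.
\end{main}

\section{Theorem \ref{steer} and Lie extensions: discussion of the proofs}\label{disc}

The proof in \cite{AS} has two parts. In the first, a partition of unity turns \eqref{appr} into a control for an extended system, and the Gronwall lemma estimates the error. In the second, the brackets are eliminated one by one, by means of fast-oscillating controls and asymptotic expansions of chronological exponentials; compare \cite{Liu} for single trajectories. The recent motion planning result \cite[Theorem 1]{AK} is deduced from this second part.

The shortest substitute for the second part that we know of uses product formulae. The Trotter formula handles sums, the iterated group commutator handles brackets, and so the vector fields with approximately reachable flows form a Lie algebra. See \cite[Proposition B.1]{BGH} and \cite[Sections 2.2 and 4]{BP}. This route requires a second-order expansion of the commutator, the convergence of both product formulae, and the stability of approximate reachability under compositions and limits. After that the first part still has to be carried out.

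In the proof below the nonlinear approximation is done only once, in estimate \eqref{step}, which compares the controlled motion directly with $\gamma_t$. Brackets are handled beforehand by a difference quotient in a normed linear space (Lemma \ref{span}). The uniform norm suffices there, because \eqref{step} uses the Lipschitz constant of the field $X$ from \eqref{appr} and not that of its approximant.

The ingredients are classical. The push-forwards $P_*f_j$, and the recovery of brackets by differentiating them, come from the orbit theorem (\cite{Sus}, \cite[Chapter 5]{AgSach}); push-forwards also play a central role in \cite{Ag}. The map $Q_h$ of Lemma \ref{word} is one step of the Trotter scheme. Velocities of curves in a group of diffeomorphisms are studied in \cite{HM}. Estimate \eqref{step} is the usual one for the Euler method, and related tangency arguments appear in \cite{Bony} and, for an infinite-dimensional Rashevsky--Chow theorem, in \cite{KM}. What we add is their combination into a direct proof, and the deduction of Theorem \ref{flows} from it.

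The proof of Theorem \ref{generic} keeps the idea of \cite{AS}, which goes back to C.~Lobry \cite{Lob}: rectify one field and differentiate another along it. We choose one combination of the two fields which vanishes at none of the $N$ points. This removes the analysis of minors in \cite{AS}, and a dimension count replaces the multi-jet transversality theorem.

\section{Proof of Theorem \ref{steer}}\label{proofA}

\subsection{Reductions}

By the Whitney embedding theorem we may regard $M$ as a closed submanifold of some $\mathbb{R}^D$, and vector fields as $\mathbb{R}^D$-valued functions. In this section $|\cdot|$ is the Euclidean norm and $\|X\|=\sup_M|X|$. Euclidean and Riemannian lengths of vectors are comparable over $\mathcal O$, so \eqref{appr} remains valid.

There are $\eps_0,L>0$ such that, whenever $y\in\Gamma$, $x\in M$, $|x-y|\le\eps_0$ and $\|X\|_{1,\mathcal O}<\lambda$,
\begin{equation}\label{lip}
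x\in\mathcal O,\qquad d(x,y)\le L|x-y|,\qquad |X(x)-X(y)|\le L|x-y|.
\end{equation}
Indeed, cover $\Gamma$ by the interiors of finitely many closed coordinate balls contained in $\mathcal O$. For small $\eps_0$ each such pair $x,y$ lies in one ball, where the coordinates are bi-Lipschitz and the mean value inequality applies.

It therefore suffices to achieve $|P^u_t(\gamma_0(\theta))-\gamma_t(\theta)|<\eps$ for a given $\eps\le\eps_0$. Trajectories with this property stay in $\mathcal O$. Multiplying the $f_j$ by a cutoff function equal to $1$ near $\mathcal O$ affects neither such trajectories nor \eqref{appr}. After rescaling the controls, we may thus assume that {\it the $f_j$ have compact supports and $\|f_j\|\le1$}.

\subsection{Directions available to the system}

A {\it word of length} $|\tau_1|+\cdots+|\tau_k|$ is a composition of flows
\[
P=e^{\tau_kf_{j_k}}\circ\cdots\circ e^{\tau_1f_{j_1}},\qquad \tau_i\in\mathbb{R}.
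\]
Its inverse is a word of the same length. On any prescribed time interval a word can be executed by a piecewise constant control, which follows the factors in turn. During the execution the displacement of any point is at most the length of the word.

For $\delta>0$ put
\[
V_\delta=\mathrm{span}\{P_*f_j\ :\ 1\le j\le s,\ P\text{ is a word of length}<\delta\}.
\]
Let $\overline{V_\delta}$ be its closure, for the norm $\|\cdot\|$, in the space of compactly supported smooth vector fields.

\begin{lem}\label{span}
$\Lie\subset\overline{V_\delta}$ for every $\delta>0$.
\end{lem}

\begin{proof}
The linear space $W=\bigcap_{\delta>0}\overline{V_\delta}$ contains the $f_j$. Let $X\in W$ and $\delta>0$. For $|\tau|<\delta/2$ the linear operator $(e^{-\tau f_j})_*$ is bounded for $\|\cdot\|$ and maps $V_{\delta/2}$ into $V_\delta$. Hence $(e^{-\tau f_j})_*X\in\overline{V_\delta}$, and
\[
[f_j,X]=\lim_{\tau\to0}\frac{(e^{-\tau f_j})_*X-X}{\tau}\in\overline{V_\delta}.
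\]
The limit is uniform, since the numerator is smooth in $(\tau,x)$ and supported in a fixed compact set. Thus $[f_j,W]\subset W$. The brackets $[f_{j_1},[f_{j_2},\ldots,f_{j_k}]\ldots]$ span $\Lie$, so $\Lie\subset W$.
\end{proof}

\begin{lem}\label{word}
For $Z\in V_\delta$ there are words $Q_h$, $0\le h\le1$, and a constant $C$ such that
\[
|Q_h(x)-x-hZ(x)|\le Ch^2\qquad\forall x\in M,
\]
and during the execution of $Q_h$ every point stays within $2\delta+Ch$ of its initial position.
\end{lem}

\begin{proof}
Write $Z=Z_1+\cdots+Z_k$, where $Z_i=c_i(P_i)_*f_{j_i}$ and $P_i$ has length less than $\delta$. Then
\[
e^{hZ_i}=P_i\circ e^{hc_if_{j_i}}\circ P_i^{-1}
\]
is a word of length at most $2\delta+h|c_i|$. Put $Q_h=e^{hZ_k}\circ\cdots\circ e^{hZ_1}$. This map is smooth in $(h,x)$, equals the identity for $h=0$ and outside a fixed compact set, and has $\partial_hQ_h|_{h=0}=Z$. Taylor's formula gives the first claim. At any moment of the execution, the completed factors $e^{hZ_i}$ have moved a point by at most $h\sum_i\|Z_i\|$, and the current factor by at most its length. This gives the second claim.
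\end{proof}

\subsection{Following the path}

We keep the ensemble, at the nodes of a partition of $[0,T]$, in a tube around $\gamma_t$ of radius
\[
\rho(t)=\frac{\eps}{2}\,e^{(L+1)(t-T)}.
\]
Put $\eta=\rho(0)/3$. We omit the argument $\theta$; all the choices below are independent of it.

Fix $t_0\in[0,T]$. By \eqref{appr} there is $X\in\Lie$ with $\|X\|_{1,\mathcal O}<\lambda$ and $\sup_\theta|X(\gamma_{t_0})-\dot\gamma_{t_0}|<\eta$. By Lemma \ref{span} there is $Z\in V_{\eps/8}$ with $\|Z-X\|<\eta$. Take $Q_h$ and $C$ from Lemma \ref{word}. Since $\gamma,\dot\gamma$ are continuous and $\Theta$ is compact, $t_0$ has a neighborhood $I$ in $[0,T]$ such that for every interval $[t,t+h]\subset I$ we have $h\le1$ and, for all $\theta$,
\begin{gather}
|X(\gamma_t)-\dot\gamma_t|\le\eta,\qquad Ch^2+|\gamma_{t+h}-\gamma_t-h\dot\gamma_t|\le h\eta,\label{small1}\\
Ch+|\gamma_\tau-\gamma_t|<\eps/4\qquad\forall\tau\in[t,t+h].\label{small2}
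\end{gather}

Execute $Q_h$ on such an interval, starting from a point $x\in M$ with $|x-\gamma_t|\le\rho(t)$. By Lemma \ref{word}, \eqref{small1} and \eqref{lip},
\begin{equation}\label{step}
\begin{split}
|Q_h(x)-\gamma_{t+h}|&\le|x-\gamma_t|+h|Z(x)-\dot\gamma_t|+h\eta\\
&\le|x-\gamma_t|+h|X(x)-X(\gamma_t)|+3h\eta\\
&\le\bigl(1+(L+1)h\bigr)\rho(t)\le\rho(t+h).
\end{split}
\end{equation}
So the step ends in the tube. At an intermediate moment $\tau$, by Lemma \ref{word} and \eqref{small2}, the distance from the moving point to $\gamma_\tau$ is at most
\[
(\eps/4+Ch)+\rho(t)+|\gamma_t-\gamma_\tau|<\eps .
\]

The neighborhoods $I$ cover $[0,T]$. By the Lebesgue number lemma there is a partition of $[0,T]$ each of whose intervals lies in one of them. Execute the corresponding words one after another, starting from $\gamma_0(\theta)$. By induction, \eqref{step} keeps the trajectory in the tube at all the nodes. Hence it is $\eps$-close to $\gamma_t(\theta)$ at all times. \qed

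\section{Proof of Theorem \ref{flows}}\label{proofB}

Let $J$ be the manifold of $r$-jets $j^r_x\phi$ of smooth maps $\phi:M\to M$, with any Riemannian metric. For a vector field $X$ on $M$, let $\hat X$ be the generator of the local flow $j^r_x\phi\mapsto j^r_x(e^{tX}\circ\phi)$ on $J$.

Choose coordinates for the source point $x$. For $g\in C^\infty(M)$ and a multi-index $\nu$ with $|\nu|\le r$, put $g_\nu(j^r_x\phi)=\partial^\nu(g\circ\phi)(x)$. The field $\hat X$ annihilates the coordinates of $x$, and
\[
\hat Xg_\nu=(Xg)_\nu .
\]
These functions include a coordinate system near each jet, so $X\mapsto\hat X$ is a homomorphism of Lie algebras. The same formula shows that the lift of a control-linear system to $J$ has the $r$-jets of its flow as the trajectories starting at the points $j^r_x\mathrm{Id}$. The lifted trajectory exists exactly as long as the trajectory of $x$ does.

Take $\Theta=K$ and $\gamma_t(x)=j^r_xR_t$, so that
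\[
\dot\gamma_t=\sum_\beta v_\beta(t)\hat X^\beta(\gamma_t),\qquad \hat X^\beta\in\mathrm{Lie}\{\hat f_1,\ldots,\hat f_s\}.
\]
The solutions of this equation depend continuously on $v\in L_1$, uniformly in $t\in[0,T]$ and $x\in K$. We may therefore assume that $v$ is continuous. Then $\gamma_t$ is a path of ensembles in $J$, and \eqref{appr} holds for the lifted system with zero error: take the field $\sum_\beta v_\beta(t)\hat X^\beta$, any compact neighborhood of the path and a large $\lambda$.

By Theorem \ref{steer}, a piecewise constant control makes $j^r_xP^u_t$ arbitrarily close to $j^r_xR_t$, uniformly on $[0,T]\times K$. The latter jets form a compact set, so this is closeness in the seminorm $\|\cdot\|_{r,K}$. \qed

\section{Proof of Theorem \ref{generic}}\label{proofC}

Put $m=nN$. The manifold $M^{(N)}$ is a countable union of products $K=K_1\times\cdots\times K_N$ of compact sets lying in pairwise disjoint charts $U_1,\ldots,U_N$. The tuples whose brackets of length at most $2m$ span the tangent space at every point of $K$ form an open set, since these brackets involve derivatives of order at most $2m-1$. It suffices to prove that this set is dense.

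Choose cutoff functions $\chi_i$, compactly supported in $U_i$ and equal to $1$ on open sets $W_i\supset K_i$. Let $E$ be the finite-dimensional space of the fields $\sum_i\chi_ip_i$, where $p_i$ is polynomial of degree at most $2m-1$ in the chart $U_i$. For every $\bar x\in W=W_1\times\cdots\times W_N$, the elements of $E$ realize arbitrary $(2m-1)$-jets at $x_1,\ldots,x_N$. We replace $f_1,f_2$ by
\[
X=f_1+p,\qquad Y=f_2+q,\qquad (p,q)\in E^2 .
\]

We use the following dimension count. Let $S$ be a manifold with $\dim S<k$, and let $F$ be a submersion from an open subset of $S\times E^2$ to $\mathbb{R}^k$. Then $F^{-1}(0)$ is empty or a manifold of dimension less than $\dim E^2$, so its projection to $E^2$ has measure zero. That is, $F(\cdot,p,q)$ has no zeros for almost every $(p,q)$.

First take $S=W_i$ and $F=(X(x),Y(x))\in\mathbb{R}^{2n}$. We find that, for almost every $(p,q)$, the fields $X,Y$ have no common zero in any $W_i$.

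Next fix $c\in\{0,\ldots,N\}$ and put $Z=X+cY$. Identify the tangent spaces of $W$ with $\mathbb{R}^m$, and take $S=W\times\mathbb{S}^{m-1}$, of dimension $2m-1$. On the open set where $Z(x_i)\ne0$ for all $i$, define
\[
F(\bar x,\xi,p,q)=\Bigl(\bigl\langle\xi,(\ad_Z^kY)^N(\bar x)\bigr\rangle\Bigr)_{k=0}^{2m-1}\in\mathbb{R}^{2m}.
\]
Adding $(-cg,g)$ to $(p,q)$, with $g\in E$, preserves $Z$ and adds $\langle\xi,(\ad_Z^kg)^N(\bar x)\rangle$ to the $k$-th component of $F$. In coordinates near $x_i$ in which $Z=\partial_1$ we have $\ad_Z^kg=\partial_1^kg$. So the vectors $\ad_Z^kg(x_i)$, for $k<2m$ and $i\le N$, can be prescribed independently, and $F$ is a submersion. Hence, for almost every $(p,q)$, the vectors $(\ad_Z^kY)^N(\bar x)$, $k<2m$, span $\mathbb{R}^m$ at each $\bar x\in W$ at which all $Z(x_i)\neq0$.

Choose $(p,q)$ arbitrarily small and outside these finitely many null sets. The supports lie in a fixed compact set, so the perturbation is small in the Whitney topology. Let $\bar x\in K$. Since $X(x_i)$ and $Y(x_i)$ are not both zero, $X(x_i)+cY(x_i)$ vanishes for at most one $c$. Therefore one of the $N+1$ values of $c$ gives $Z(x_i)\ne0$ for all $i$. For this value the fields $(\ad_Z^kY)^N$, $k<2m$, span the tangent space at $\bar x$, and they are linear combinations of brackets of $X^N,Y^N$ of length at most $2m$. \qed

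\begin{thebibliography}{99}

\bibitem{Ag} A.~Agrachev, ``Good Lie brackets'' for control affine systems, arXiv:2305.12879.

\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, A.~Sarychev, Ensemble controllability by Lie algebraic methods, ESAIM Control Optim. Calc. Var. 22 (2016) 921--938.

\bibitem{AK} A.~Agrachev, B.~Kazandjian, Approximate controllability on the group of volume-preserving diffeomorphisms, arXiv:2601.16939.

\bibitem{AgSach} A.~Agrachev, Yu.~Sachkov, Control Theory from the Geometric Viewpoint, Springer, 2004.

\bibitem{AS} A.~Agrachev, A.~Sarychev, Control in the spaces of ensembles of points, SIAM J. Control Optim. 58 (2020). Theorem numbers refer to the July 2019 preprint, arXiv:1907.00905.

\bibitem{AS2} A.~Agrachev, A.~Sarychev, Control on the manifolds of mappings with a view to the deep learning, arXiv:2008.12702.

\bibitem{BP} K.~Beauchard, E.~Pozzoli, Small-time controllability of affine systems and quadratic Lie brackets, arXiv:2611.02293.

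\bibitem{BGH} P.~Berger, N.~Gourmelon, M.~Helfter, Every diffeomorphism is a total renormalization of a close to identity map, arXiv:2210.09064.

\bibitem{Bony} J.-M.~Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, Ann. Inst. Fourier 19 (1969) 277--304.

\bibitem{HM} B.~Hubicska, Z.~Muzsnay, Tangent Lie algebra of a diffeomorphism group and application to holonomy theory, arXiv:1805.05265.

\bibitem{KM} M.~Khajeh Salehani, I.~Markina, Controllability on infinite-dimensional manifolds, arXiv:1209.1796.

\bibitem{Liu} W.~Liu, An approximation algorithm for nonholonomic systems, SIAM J. Control Optim. 35 (1997) 1328--1365.

\bibitem{Lob} C.~Lobry, Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs, Czechoslovak Math. J. 22 (1972) 230--237.

\bibitem{Sus} H.~J.~Sussmann, Orbits of families of vector fields and integrability of distributions, Trans. Amer. Math. Soc. 180 (1973) 171--188.

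\end{thebibliography}

\end{document}
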